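# Order selection for Riemannian Laplace mixtures on the space of symmetric positive definite matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of Riemannian Laplace distributions are used to cluster data in the space $\mathcal P_m$ of $m\times m$ symmetric positive definite matrices, with the number of components chosen by the Bayesian information criterion (BIC). These distributions exist only for dispersions below a critical value $\sigma_m$. The present paper shows that order selection has a second critical value, $\sigma_c=\frac{n+2}{n+4}\sigma_m$, where $n=m(m+1)/2$. Here $m\ge2$ is fixed, and the data are $N$ independent draws from a finite Laplace mixture. The likelihood is maximised globally, subject to a fixed positive lower bound on the dispersions which the true mixture satisfies. Neither the centres nor the number of components are bounded. First, the limit law of the likelihood gained by each surplus component is found. Second, BIC is shown to be consistent in probability if and only if all true dispersions are below $\sigma_c$. If one of them exceeds $\sigma_c$, the selected number of components has exact order $N^\gamma(\log N)^{(m-1)/2}$, for an explicit $\gamma\in(0,1)$. A data-dependent correction of the penalty restores consistency.

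## 1 Introduction

Covariance matrices serve as descriptors in medical imaging, computer vision and radar, and mixture models are a standard way of dividing them into classes. To make this task robust to outliers, Hajri, Ilea, Said, Bombrun and Berthoumieu [1] introduced the Riemannian Laplace distribution on $\mathcal P_m$. With $d$ denoting Rao's distance, it has the following density relative to the Riemannian volume $dv$,

$$p(Y|\bar Y,\sigma)=\frac1{\zeta_m(\sigma)}\exp\left[-\frac{d(Y,\bar Y)}{\sigma}\right]\tag{1}$$

The factor $\zeta_m(\sigma)$ is finite exactly when $\sigma<\sigma_m=\sqrt{12/(m^3-m)}$ (see Paragraph 3.1). Given observations $Y_1,\dots,Y_N$, the order of a mixture of such distributions is chosen in [1] as a maximiser $\bar M$ of Schwarz's criterion [2],

$$BIC(M)=LL(M)-\tfrac12\big((n+2)M-1\big)\log N,\qquad n=\tfrac12m(m+1)\tag{2}$$

where $LL(M)$ is the maximal log-likelihood with $M$ components.

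Does $\bar M$ find the true order? The usual consistency theorems do not apply. Keribin [3] requires smooth densities, a compact parameter set and a bounded order. Gassiat and van Handel [4] remove the bound on the order for smooth Euclidean location mixtures. Their centres lie in a bounded set or, in the Gaussian case, in a ball of radius $o(\sqrt{\log N})$. Nguyen and Nguyen [5] allow non-differentiable densities, but need compactness, a bounded order and a penalty larger than that of BIC. On manifolds, estimation for radial distributions and their mixtures is studied in [6, 7].

With unbounded centres, the likelihood ratio for a Gaussian mixture diverges [8], but only at the rate $\log\log N$ [9], which is too slow to affect BIC. Divergence at the rate $\log N$ is known for certain neural networks [10]. Inconsistency for the number of clusters is known for Bayesian nonparametric mixtures [11].

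The question is answered here under the following assumptions, which hold throughout.

**(A1)** The size $m\ge2$ is fixed. The $Y_i$ are independent with density $f_0=\sum_{\mu=1}^{M_0}\varpi_\mu\,p(\cdot|\bar Y_\mu,\sigma_\mu)$, where $\varpi_\mu>0$ and the pairs $(\bar Y_\mu,\sigma_\mu)$ are distinct.

**(A2)** $LL(M)$ is the supremum over all weights, all centres in $\mathcal P_m$ and all dispersions in $[\sigma_{\min},\sigma_m)$, where $0<\sigma_{\min}\le\min_\mu\sigma_\mu$ is fixed. The criterion (2) is maximised over all $M\ge1$.

Without a lower bound on the dispersions, $LL(2)$ would be infinite. Set

$$\sigma_*=\max_\mu\sigma_\mu,\qquad \sigma_c=\frac{n+2}{n+4}\,\sigma_m,\qquad \gamma=\frac{n+4}{2}\cdot\frac{\sigma_*-\sigma_c}{\sigma_m}\tag{3}$$

It will be shown that BIC is consistent in probability if and only if $\sigma_*<\sigma_c$. When $\sigma_*>\sigma_c$, with probability tending to one,

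$$c\,N^\gamma(\log N)^{(m-1)/2}\le\bar M\le C\,N^\gamma(\log N)^{(m-1)/2}\tag{4}$$

for constants $c,C>0$. For $m=2$, the distribution exists up to $\sqrt2$, while BIC fails from $5\sqrt2/7\approx1.01$ onwards.

The cause is that volume grows exponentially in $\mathcal P_m$, so a Laplace sample produces its own outliers. It is easy to see that these can pay for extra components. The difficulty is to show that no other use of the components does substantially better, however many there are.

The plan is the following.

Section 2 collects the geometric facts, including a convolution bound of Kunze–Stein type. Section 3 describes the extreme observations and the accuracy of maximum likelihood estimates.

Section 4 treats a fixed number of surplus components. Each gains about $\frac{\sigma_*}{\sigma_m-\sigma_*}\log N$ in log-likelihood, and the joint limit law of the gains is obtained.

Section 5 bounds $LL(M)$ for all $M$ at once, by expanding the likelihood over partitions of the sample. It then proves the threshold and (4), and gives a consistent modification of BIC.

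## 2 Large-scale geometry of $\mathcal P_m$

This section recalls three consequences of non-positive curvature: convexity of the distance, volume growth and a bound on radial integral operators. Write $|x|=d(I,x)$ and $B_r=\{|x|\le r\}$. Integrals over $\mathcal P_m$ are taken with respect to $dv$.

The space $\mathcal P_m$ is a Hadamard manifold of dimension $n\ge3$ with bounded curvature [12]. The function $d(\cdot,x)$ is convex along geodesics and analytic away from $x$. If $x=\mathrm{Exp}_y(re)$ with $e$ a unit vector, its gradient at $y$ is $-e$, and its Hessian at $y$ satisfies

$$0\le\nabla^2d\le C(1+1/r),\qquad \lim_{r\to0}r\,\nabla^2d=\mathrm{Id}-e\otimes e\tag{5}$$

Projection onto a ball does not increase the distance to any point of that ball. If the triangle $(I,y,x)$ has an angle of at least $\pi/2$ at $y$, then

$$|x|^2\ge|y|^2+d^2(x,y)\tag{6}$$

Write $x=\exp(r\xi)$ with $\xi=U^\dagger\mathrm{diag}(\omega)U$, where $U$ is orthogonal and $\omega\in\mathbb R^m$ is a unit vector with decreasing entries. The volume is proportional to

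$$r^{m-1}\prod_{i<j}\sinh\big(r(\omega_i-\omega_j)/2\big)\,dr\,d\omega\,dU$$

(compare formula (16) in [1]). Put $h=\sqrt{(m^3-m)/12}$ and $\beta=(m-1)/2$. Then $\frac12\sum_{i<j}(\omega_i-\omega_j)=h\langle\omega,\omega^0\rangle$, where $\omega^0$ is the unit vector with entries $((m+1)/2-i)/h$. Laplace's method in $\omega$ gives a constant $S_m>0$ such that

$$\frac d{dr}v(B_r)\sim S_m\,r^\beta e^{hr}\qquad(r\to\infty)\tag{7}$$

It also shows that the direction $\xi$ of a uniform point on the sphere of radius $r$ converges in law to $\xi_0=U^\dagger\mathrm{diag}(\omega^0)U$, with $U$ uniform on $\mathrm O(m)$.

The last fact is a classical form of the Kunze–Stein phenomenon [13].

**Lemma 2.1.** *The operator with kernel $e^{-hd(x,y)/2}\,1_{d(x,y)\le r}$ has norm at most $C(1+r)^C$ on $L^2(dv)$.*

*Proof.* Harish-Chandra's spherical function $\Xi$ is positive and satisfies

$$\int k(d(x,y))\,\Xi(y)\,dv(y)=\Xi(x)\int k(|y|)\,\Xi(y)\,dv(y)$$

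for every bounded $k$ of compact support. If $x$ has eigenvalues $e^{r_i}$, then $\Xi(x)\le C(1+|x|)^C\exp(-\frac14\sum_{i<j}|r_i-r_j|)$; see [14], Section 4.6.

By Schur's test, the norm is at most $\int_{B_r}e^{-h|y|/2}\,\Xi(y)\,dv(y)$. The polar formula shows that $\int_{B_r}e^{-h|y|}$ and $\int_{B_r}\Xi^2$ grow at most polynomially in $r$. The Cauchy–Schwarz inequality concludes. □

## 3 Mixtures of Laplace distributions

Paragraph 3.1 fixes notation and reduces the parameter set. Paragraph 3.2 studies the extreme observations. Paragraph 3.3 relates the likelihood of a mixture to its parameters.

### 3.1 The parameter set

Let $\Lambda=1/\sigma_{\min}$, and give $\Theta=\mathcal P_m\times(h,\Lambda]$ the product metric. For $\theta=(y,\lambda)\in\Theta$, write $p_\theta(x)=e^{-\lambda d(x,y)}/Z(\lambda)$, where $Z(\lambda)=\zeta_m(1/\lambda)$. Let $\bar d=-Z'/Z$ be the mean distance to the centre. Formula (7) gives $\sigma_m=1/h$ and

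$$Z(\lambda)\asymp(\lambda-h)^{-\beta-1},\qquad \bar d(\lambda)\asymp(\lambda-h)^{-1}\tag{8}$$

where $\asymp$ means equality up to bounded factors. The true parameters are $\bar\theta_\mu=(\bar Y_\mu,1/\sigma_\mu)$. Put

$$L=\log N,\quad \lambda_*=\frac1{\sigma_*},\quad \tau=\frac{\sigma_*}{\sigma_m},\quad \kappa=\frac{\tau}{1-\tau},\quad R=\frac{L}{\lambda_*-h},\quad a=\frac{n+2}2$$

Thus $hR=\kappa L$ and $\lambda_*R=(1+\kappa)L$, and BIC charges $aL$ per component. Further, let

$$\ell(f)=\sum_{i=1}^N\log\frac{f(Y_i)}{f_0(Y_i)},\qquad \ell_M=LL(M)-\sum_{i=1}^N\log f_0(Y_i)$$

The abbreviation w.h.p. means with probability tending to one, and $N$ is always large. Constants $c,C>0$ may depend on $m$, $\Lambda$ and $f_0$. They depend on $M$ only where $M$ is said to be fixed.

Since $f_0(x)\asymp e^{-\lambda_*|x|}$, formula (7) shows that $\max_i|Y_i|/R\to1$ in probability. Assume from now on that the sample lies in $B=B_{2R}$.

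Projecting a centre onto $B$ decreases none of the values $p_\theta(Y_i)$. After this projection, $\partial_\lambda\log p_\theta(Y_i)\ge\bar d(\lambda)-4R$, which is positive for $\lambda\le h+c/L$. The likelihood may therefore be maximised over the set $\mathcal F_M$ of mixtures $f=\sum_{j\le M}w_jp_{\theta_j}$ with $w_j\ge0$ and parameters in the compact set

$$\Theta_N=B\times[h+c/L,\Lambda]$$

For $\theta\in\Theta_N$, (7) and (8) give

$$|\nabla_\theta\log p_\theta(x)|\le C(L+|x|),\qquad \int_{|x|>L^3}p_\theta\le e^{-cL^2}\tag{9}$$

Let $\hat f_M\in\mathcal F_M$ be a maximiser. By Carathéodory's theorem, $N$ components suffice to reach the overall maximum [15], so $\bar M\le N$.

### 3.2 Extreme observations

Define $G_i=-\log\big(eNZ(\Lambda)f_0(Y_i)\big)$, with ordered values $G_{(1)}\ge G_{(2)}\ge\cdots$. This is the gain from giving $Y_i$ its own component.

Indeed, let $g$ be a mixture with $M_0$ components and $J$ a set of $k$ indices. Consider the mixture $(1-k/N)g+N^{-1}\sum_{i\in J}p_{(Y_i,\Lambda)}$. Since $(N-k)\log(1-k/N)\ge-k$, it shows that

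$$\ell_{M_0+k}\ge\ell(g)+\sum_{i\in J}\left(G_i-\log\frac{g(Y_i)}{f_0(Y_i)}\right)\tag{10}$$

**Lemma 3.1.** *There is a constant $c_0>0$, given by (12), such that*

$$\mathbb P(f_0(Y_1)\le t)\sim c_0\,t^{1-\tau}\log^\beta(1/t)\qquad(t\to0)\tag{11}$$

*Proof.* As $r\to\infty$, $d(\exp(r\xi),y)-r$ decreases to the Busemann function $b_\xi(y)$, which is continuous in $\xi$ [12]. By Dini's theorem, $e^{\lambda_*r}f_0(\exp(r\xi))$ converges uniformly to

$$F(\xi)=Z(\lambda_*)^{-1}\sum_{\mu:\,\sigma_\mu=\sigma_*}\varpi_\mu e^{-\lambda_*b_\xi(\bar Y_\mu)}$$

Integrate $f_01_{f_0\le t}$ in polar coordinates, with $r=\lambda_*^{-1}\log(1/t)+s$, and divide by $t^{1-\tau}\log^\beta(1/t)$. The integrand in $s$ vanishes for $s<-C$ and is at most $C(1+|s|)^\beta e^{-(\lambda_*-h)s}$. By (7) and dominated convergence, the limit is

$$c_0=\frac{S_m}{\lambda_*^\beta}\,\mathbb E\int_{\lambda_*^{-1}\log F(\xi_0)}^\infty F(\xi_0)e^{-(\lambda_*-h)s}ds=\frac{S_m\,\mathbb E[F(\xi_0)^\tau]}{\lambda_*^\beta(\lambda_*-h)}\tag{12}$$

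□

### 3.3 Accuracy of the estimates

Let $H^2(f)=\int(\sqrt f-\sqrt{f_0})^2$, so that $\|f-f_0\|_1\le2H(f)$. The first lemma is a standard entropy bound, of the kind found in [16].

**Lemma 3.2.** *W.h.p., $\ell(f)+\frac12NH^2(f)\le CML$ for all $M\le N$ and all $f\in\mathcal F_M$.*

*Proof.* Round the parameters of $f$ to an $N^{-2}$-net of $\Theta_N$. Round the weights up to multiples of $N^{-3}$ and renormalise. This gives one of at most $N^{CM}$ mixtures $g$. By (9), $f\le(1+1/N)g$ on $B_{L^3}$, and hence $\|f-g\|_1\le3/N$. It follows that $\ell(f)\le\ell(g)+1$ and $H^2(f)\le2H^2(g)+6/N$.

Finally, $\mathbb E\,e^{\ell(g)/2}\le e^{-NH^2(g)/2}$. Apply Markov's inequality and a union bound over $g$ and $M$. □

Fix $\eta>0$ small enough that the $\eta$-balls about the $\bar\theta_\mu$ are disjoint. Given a mixture, let $J_\mu$ index the parameters in the ball about $\bar\theta_\mu$. For $j\in J_\mu$, write $\theta_j=\bar\theta_\mu+\delta_j$ in normal coordinates. Define

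$$\mathcal D(f)=\sum_jw_j\min\big(\eta,\min_\mu\mathrm{dist}(\theta_j,\bar\theta_\mu)\big)^2+\sum_\mu\Big|\sum_{j\in J_\mu}w_j-\varpi_\mu\Big|+\sum_\mu\Big|\sum_{j\in J_\mu}w_j\delta_j\Big|$$

The next lemma follows the method of strong identifiability [17, 18]. The additional issues here are the cusp of $p_\theta$ and the lack of compactness.

**Lemma 3.3.** *For fixed $M$, every mixture of $M$ components with parameters in $\Theta$ satisfies $\mathcal D(f)\le C\|f-f_0\|_1$.*

*Proof.* Suppose $\|f-f_0\|_1/\mathcal D(f)\to0$ along a sequence. After extraction, for each $j$, either $\theta_j$ converges in $\Theta$ or $p_{\theta_j}\to0$ pointwise. Let $J'_\mu$ index the parameters tending to $\bar\theta_\mu$, and $J'_0$ all the others. Put

$$\alpha^0_\mu=\sum_{J'_\mu}w_j-\varpi_\mu,\qquad \alpha^1_\mu=\sum_{J'_\mu}w_j\delta_j,\qquad \alpha^2_\mu=\sum_{J'_\mu}w_j\,\delta_j\otimes\delta_j$$

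The sum of the norms of these coefficients, and of the weights indexed by $J'_0$, is at least $c\,\mathcal D(f)$. Divide by this sum and extract limits, denoted by the same letters. They do not all vanish. Taylor's formula and Fatou's lemma give, away from the centres,

$$\sum_{j\in J'_0,\ \theta_j\text{ convergent}}w_jp_{\theta_j}+\sum_\mu\big(\alpha_\mu^0+\alpha^1_\mu\cdot\nabla_\theta+\tfrac12\alpha^2_\mu:\nabla_\theta^2\big)p_{\bar\theta_\mu}=0\tag{13}$$

Fix a centre $y$, and let $S$ be the sum of the terms centred at $y$. By (13), $S$ extends analytically through $y$.

Let $Q_\mu\ge0$ be the location block of $\alpha_\mu^2$. By (5), the limit of $-rS(\mathrm{Exp}_y(re))$ as $r\to0$ is a combination, with positive coefficients, of the numbers $\mathrm{tr}\,Q_\mu-Q_\mu(e,e)$ for which $\bar Y_\mu=y$. This limit is zero for every $e$, so these $Q_\mu$ vanish. As $\alpha^2_\mu\ge0$, only its $(\lambda,\lambda)$ entry remains.

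Consequently $S(\mathrm{Exp}_y(re))=s_0(r)+\langle s_1(r),e\rangle$ for $r>0$, where $s_0$ and $s_1$ are combinations of functions $r^ke^{-\lambda r}$ with $\lambda>0$. Analyticity at $y$ forces $s_0$ to be even and $s_1$ to be odd. The functions $r^ke^{\pm\lambda r}$ are linearly independent, so all coefficients of $s_0$ and $s_1$ vanish. Since $\partial_\lambda^kp_\theta$ is $e^{-\lambda r}$ times a polynomial of exact degree $k$, and the $w_j$ are non-negative, every coefficient in (13) vanishes.

Finally, $\sum_{J_0'}w_j+\sum_\mu\alpha^0_\mu=0$, so the remaining weights vanish too. This is a contradiction. □

If $M<M_0$, some $J_\mu$ is empty and $\mathcal D(f)\ge\min_\mu\varpi_\mu$. Lemmas 3.2 and 3.3 then give, w.h.p.,

$$\ell_M\le-cN\qquad(M<M_0)\tag{14}$$

The last lemma holds uniformly in the number of components. It says that the cusp of one component cannot be hidden by the others.

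**Lemma 3.4.** *Let a finite mixture $f$, with parameters in $\Theta$, have a component $(y,\lambda)$ of weight $w$. With $\rho=\min(1,\min_\mu d(y,\bar Y_\mu))$,*

$$\|f-f_0\|_1\ge c\,\big(\rho\,w^2/Z(\lambda)^2\big)^{n+1}$$

*Proof.* Put $q=w/Z(\lambda)$. For a unit vector $e$ and $0<t\le\rho/2$, let

$$\Delta f=f(\mathrm{Exp}_y(te))+f(\mathrm{Exp}_y(-te))-2f(y)$$

By convexity of the distance, the distributional second derivative of any $p_\theta$ along a unit-speed geodesic is at most $\Lambda^2/Z(\Lambda)$. The given component contributes $2q(e^{-\lambda t}-1)$ to $\Delta f$. Thus $\Delta f\le-cqt+Ct^2$, whereas (5) gives $\Delta f_0\ge-Ct^2/\rho$.

Taking $t$ to be a small multiple of $q\rho$ yields $\|f-f_0\|_\infty\ge cq^2\rho$. Since $f-f_0$ is $C$-Lipschitz, $\|f-f_0\|_1\ge c\|f-f_0\|_\infty^{n+1}$. □

## 4 Limit law of the likelihood ratio

The number of components is fixed in this section. Its main result states that the construction behind (10) is optimal up to $o_P(1)$. Paragraph 4.1 gives two lemmas, and Paragraph 4.2 completes the proof. Set

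$$\bar G_N=\kappa L+(1+\kappa)\log\big(c_0(1+\kappa)^\beta L^\beta\big)-\log(eZ(\Lambda))$$

**Proposition 4.1** (Gain of surplus components). *Assume (A1) and (A2). For every fixed $k\ge1$,*

$$LL(M_0+k)-LL(M_0)=G_{(1)}+\dots+G_{(k)}+o_P(1)\tag{15}$$

*Moreover, jointly for $1\le j\le k$,*

$$LL(M_0+j)-LL(M_0+j-1)-\bar G_N\ \Longrightarrow\ -(1+\kappa)\log\Gamma_j\tag{16}$$

*where $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit-rate Poisson process on $(0,\infty)$. For $j=1$, the limit is a Gumbel law.*

### 4.1 Two preparatory lemmas

The first lemma bounds the gain of a component by the logarithm of the volume available to its centre.

**Lemma 4.2.** *Fix $M$, and let $r_1,\dots,r_M\in[1,2R]$ be deterministic. W.h.p., every $f\in\mathcal F_M$ whose centres satisfy $|y_j|\le r_j$ has $\ell(f)\le h\sum_jr_j+C\log L$.*

*Proof.* Only mixtures with $\ell(f)\ge0$ matter. Replacing $w_j$ by $(1-MN^{-2})w_j+N^{-2}$ lowers $\ell(f)$ by at most $o(1)$. By Lemma 3.2, it is therefore enough to treat the deterministic class $\mathcal H$ of mixtures which also satisfy $w_j\ge N^{-2}$ and $NH^2(f)\le L^2$. Pointwise bounds below hold on $B_{L^3}$.

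Call a component *close* to $\bar\theta_\mu$ if it belongs to $J_\mu$ and $|\delta_j|\le L^{-4}$. Call all other components *loose*. Define $\alpha_\mu^0$ and $\alpha^1_\mu$ as in the proof of Lemma 3.3, summing over the components close to $\bar\theta_\mu$. By that lemma, the loose components have total weight at most $CL^9/\sqrt N$, and

$$|\alpha^0_\mu|,\quad|\alpha^1_\mu|,\quad\sum_{\text{close}}w_j|\delta_j|^2\ \le\ \chi:=L^{10}/\sqrt N$$

In particular, $f\ge f_0/2$ by (9). Let $T_\mu(\delta)=p_{\bar\theta_\mu+\delta}-p_{\bar\theta_\mu}-\delta\cdot\nabla_\theta p_{\bar\theta_\mu}$, and let $f^{\rm loose}$ be the weighted sum of the loose components. Then

$$f-f_0=\sum_\mu\Big[(\alpha^0_\mu+\alpha^1_\mu\cdot\nabla_\theta)p_{\bar\theta_\mu}+\sum_{j\text{ close to }\bar\theta_\mu}w_jT_\mu(\delta_j)\Big]+f^{\rm loose}\tag{17}$$

Put $\Psi(x)=1+\sum_\mu d(x,\bar Y_\mu)^{-1}$. Since $n\ge3$, $\int\Psi^2f_0$ is finite. For $|\delta|\le L^{-4}$,

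$$|\nabla_\delta T_\mu(\delta)|\le CL^6|\delta|\,\Psi f_0\tag{18}$$

When $d(x,\bar Y_\mu)\ge2|\delta|$, this follows by integrating the second derivative and using (5). Otherwise, the first derivatives are at most $Cf_0$, and $1\le2|\delta|\Psi$.

Let $s=L^{-20}$. Divide $\mathcal H$ into cells, on each of which the classification of components is constant and:

- the $\log w_j$ and the loose $\theta_j$ vary by at most $s$;
- each close $\delta_j$ varies by at most $s\max(|\delta_j|,1/N)$;
- the $\alpha^0_\mu$ and $\alpha^1_\mu$ vary by at most $s\chi$.

By (7), $L^C\exp(h\sum_j r_j)$ cells suffice. Fix a representative $g$ of each non-empty cell.

If $f$ is in the cell of $g$, then $|f/g-1|\le CsL^3$ by (9). Formulas (17) and (18) give

$$|f-g|\le Cs\,(L^6\chi\Psi f_0+L^3g^{\rm loose})\le CsL^3\big(|g-f_0|+L^6\chi\Psi f_0\big)$$

Also, $g\ge f_0/2$ implies $\int_{B_{L^3}}(g-f_0)^2/g\le CH^2(g)\le CL^2/N$. The function $u=(f/g-1)1_{B_{L^3}}$ therefore satisfies

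$$N\int u^2f_0\le2N\int u^2g\le Cs^2L^{38}=CL^{-2}$$

Write $\int uf_0=\int u(f_0-g)+\int ug$. The Cauchy–Schwarz inequality for the first term, and (9) for the second, give $N\int uf_0\le C$. By Bernstein's inequality, $\sum_iu(Y_i)\le C$ outside an event of probability $e^{-cL^2}$.

By (9), each cell has a subset of size $N^C$ which approximates all its members within a factor $e^{\pm1/N}$ on $B$. Since $\ell(f)-\ell(g)\le\sum_iu(Y_i)$, a union bound shows that w.h.p. $\ell(f)\le\ell(g)+C$ throughout every cell.

Finally, $\mathbb E\,e^{\ell(g)}=1$. Thus w.h.p. no $\ell(g)$ exceeds the logarithm of the number of cells by more than $\log L$. □

The second lemma shows that a component placed near an extreme observation is of no use to the other observations, even if its dispersion is close to $\sigma_m$.

**Lemma 4.3.** *There is $c_1>0$ such that, for every sufficiently small $\epsilon>0$, w.h.p. all indices $i$ with $|Y_i|\ge(1-\epsilon)R$ satisfy*

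$$\sum_{l\ne i}\frac{e^{-hd(Y_i,Y_l)}}{Nf_0(Y_l)}\le N^{-c_1}$$

*Proof.* Let $t=h/(2h+2\Lambda)$. As $\log f_0$ is $\Lambda$-Lipschitz,

$$\min\big(Nf_0(x),e^{-hd(x,y)}\big)\le(Nf_0(x))^te^{-(1-t)hd(x,y)}\le(Nf_0(y))^te^{-hd(x,y)/2}$$

For $|y|\ge(1-\epsilon)R$, one has $Nf_0(y)\le CN^{-\kappa+\epsilon(1+\kappa)}$.

Truncate each term in the statement at 1. Sum over all pairs $i\ne l$ with $|Y_i|\ge(1-\epsilon)R$ and with both points in $B'=B_{(1+\epsilon)R}$. By Lemma 2.1 and (7), the expectation of this sum is at most

$$CN^{(1+t)(-\kappa+\epsilon(1+\kappa))}\iint_{B'\times B'}e^{-hd/2}\ \le\ L^CN^{(1+t)(-\kappa+\epsilon(1+\kappa))+\kappa(1+\epsilon)}$$

For small $\epsilon$, this is at most $N^{-2\kappa t/3}$. W.h.p. the sample lies in $B'$ and the sum is at most $N^{-\kappa t/2}$, in which case no truncation is active. Take $c_1=\kappa t/2$. □

### 4.2 Proof of Proposition 4.1

Choose $\epsilon$ as in Lemma 4.3, with $2\kappa\sqrt\epsilon<c_1$ and $\epsilon(1+\kappa)<\kappa$. All assertions below hold w.h.p.

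By Lemmas 3.2 and 3.3, the parameters of $\hat f_{M_0}$ are within $C\sqrt{L/N}$ of the true ones. Hence $\hat f_{M_0}/f_0\to1$ uniformly on $B$. Taking $g=\hat f_{M_0}$ in (10) proves the lower bound in (15).

By Lemma 3.1, $N\,\mathbb P(G_1>\bar G_N+u)\to e^{-u/(1+\kappa)}$ for every real $u$. The Poisson limit theorem for exceedances gives, jointly in $j\le k$,

$$G_{(j)}-\bar G_N\ \Longrightarrow\ -(1+\kappa)\log\Gamma_j$$

It remains only to prove the upper bound in (15).

Let $f=\hat f_{M_0+k}$, with any components of zero weight centred at $I$. If $w_j>0$, moving $y_j$ towards $I$ cannot bring it closer to all observations. By (6), there is an index $i(j)$ with

$$|Y_{i(j)}|^2\ge|y_j|^2+d^2(y_j,Y_{i(j)})\tag{19}$$

In particular, all centres lie in the ball of radius $(1+\epsilon/(4k))R$.

Since $\mathcal D(f)\le C\sqrt{L/N}$, each $J_\mu$ contains a component of positive weight. Select one for each $\mu$, and call the other $k$ components *surplus*. If a surplus centre were in $B_{(1-\epsilon)R}$, Lemma 4.2 would give $\ell(f)\le(k-3\epsilon/4)\kappa L+o(L)$. This contradicts the lower bound $k\kappa L+o_P(L)$.

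Every surplus component therefore has $|y_j|>(1-\epsilon)R$. By (19), $|Y_{i(j)}|\ge(1-\epsilon)R$ and $d(y_j,Y_{i(j)})\le2\sqrt\epsilon R$. Thus $p_{\theta_j}(x)\le CN^{2\kappa\sqrt\epsilon}e^{-hd(x,Y_{i(j)})}$, and Lemma 4.3 yields

$$\sum_{l\ne i(j)}\frac{p_{\theta_j}(Y_l)}{f_0(Y_l)}=o(N)\tag{20}$$

Write $f=(1-W)g+\sum_{\text{surplus}}w_jp_{\theta_j}$, where $g$ has $M_0$ components. Each $J_\mu$ is now a singleton. The bound on $\mathcal D(f)$ thus gives $W\to0$, and $g/f_0\to1$ uniformly on $B$.

Let $J$ be the set of indices $i(j)$ of surplus components. For $i\in J$, let $z_i$ be $N$ times the total surplus weight with $i(j)=i$. Using (20) and $\log(1+u+u')\le\log(1+u)+u'$,

$$\ell(f)\le\ell(g)+\sum_{i\in J}\Big[\log\big(1+(1+o(1))\,e^{G_i+1}z_i\big)-(1-o(1))z_i\Big]$$

For $A\ge1$, the maximum of $\log(1+Az)-z$ over $z\ge0$ is $\log A-1+1/A$. Also, $G_i\ge cL$ for $i\in J$. Each bracket is therefore at most $G_i+o(1)$. Since $|J|\le k$, $G_{(k)}>0$ and $\ell(g)\le\ell_{M_0}$, the upper bound follows. □

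## 5 Application to order selection

Proposition 4.1 gives no information when $M$ grows with $N$. Paragraph 5.1 supplies a bound valid for all $M$, and Paragraph 5.2 applies it to BIC.

### 5.1 A bound uniform in the number of components

Set

$$\nu=\frac1{20(n+1)},\qquad a_0=a-\frac\nu4,\qquad K(b)=N^\tau e^{-(1-\tau)b}L^\beta$$

By Lemma 3.1, $K(b)\asymp N\,\mathbb P(G_1>b)$ for $0\le b\le(a+\kappa)L$. It measures the number of observations able to pay a penalty $b$.

**Proposition 5.1.** *Assume (A1) and (A2). There is a constant $C_1$ such that, for every deterministic sequence $b\in[a_0L,(a+\kappa)L]$, w.h.p.*

$$\max_{M\ge M_0}(\ell_M-bM)\le C_1\,(K(b)+L)\tag{21}$$

The proof integrates the maximised likelihood of each cluster, following Shtarkov's idea [19]. Over all possible clusters, this integral is far too large. The next lemma restricts it to clusters which can occur in a typical sample. Let $\Theta^*$ be the set of parameters in $\Theta_N$ whose centre is within $N^{-\nu}$ of some $\bar Y_\mu$.

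**Lemma 5.2.** *There are $V=N^2L^C$ and deterministic symmetric sets $\mathcal R_k\subset B^k$, $2\le k\le N$, with the following properties.*

*(i) W.h.p., for every $k\ge2$, every subsample of size $k$ lies in $\mathcal R_k$. In that case, for all $\theta\in\Theta_N$,*

$$\sum_{i:\,f_0(Y_i)\le1/V}p_\theta(Y_i)\le C\tag{22}$$

*(ii) For $2\le k\le N$,*

$$\int_{\mathcal R_k}\sup_{\theta\in\Theta_N}\prod_{i\le k}p_\theta(x_i)\le L^Ck^{(n+1)/2}(N/k)^2$$

*(iii) For $k\ge N^{1-\nu}$, the same integral with $\Theta^*$ in place of $\Theta_N$ is at most $L^Ck^{(n+1)/2}N^{-n\nu}$.*

*Proof.* (i) Let $\mathcal T$ be a maximal $1/L$-separated subset of $\Theta_N$. By (9), $p_\theta\asymp p_\vartheta$ on $B$ whenever $\theta$ is within $1/L$ of $\vartheta\in\mathcal T$. Put

$$\phi_\vartheta=1_B\sqrt{p_\vartheta/f_0},\qquad A_\vartheta=\int_B\sqrt{p_\vartheta f_0}$$

Let $\mathsf K$ be the operator of Lemma 2.1 with $r=4R+1$. Then $A_\vartheta\le C\,(\mathsf K\sqrt{f_0})(y)$ for all $y$ in the unit ball about the centre of $\vartheta$. Each $y$ belongs to at most $L^C$ of these balls. Hence

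$$\sum_{\vartheta\in\mathcal T}A_\vartheta^2\le L^C\,\|\mathsf K\sqrt{f_0}\|_2^2\le L^{C'}\tag{23}$$

Take $V=N^2L^{C'+1}$. Let $\mathcal R_k$ consist of the tuples in $B^k$ such that

$$\sum_{i\ne l}\phi_\vartheta(x_i)\phi_\vartheta(x_l)\le V\qquad\text{for all }\vartheta\in\mathcal T$$

Since $\mathbb E\,\phi_\vartheta(Y_1)=A_\vartheta$, (23) and Markov's inequality show that the sample lies in $\mathcal R_N$ w.h.p. The condition passes to subsamples.

Among the observations in (22), it implies $\sum_{i\ne l}\sqrt{p_\vartheta(Y_i)p_\vartheta(Y_l)}\le1$. The values $p_\vartheta(Y_i)$ other than the largest therefore sum to at most 1. The largest is at most $1/Z(\Lambda)$, and (22) follows.

(ii) Let $\theta=(\mathrm{Exp}_{y_0}u,\lambda)\in\Theta_N$ be within $s_k=k^{-1/2}L^{-2}$ of $\theta_0=(y_0,\lambda_0)\in\Theta_N$. Let $e_x$ be the unit vector at $y_0$ pointing to $x$. Convexity of the distance and of $\log Z$ gives

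$$\log\frac{p_\theta(x)}{p_{\theta_0}(x)}\le\lambda\langle u,e_x\rangle-(\lambda-\lambda_0)\big(d(x,y_0)-\bar d(\lambda_0)\big)$$

Under $p_{\theta_0}$, the vector $X=(e_x,\,d(x,y_0)-\bar d(\lambda_0))$ is centred, using the geodesic symmetry at $y_0$. By (8), $\mathbb E\,e^{c|X|/L}\le C$. Each coordinate thus has moment generating function at most $e^{Ct^2L^2}$ for $|t|\le c/L$. Bounding the norm by a multiple of the largest coordinate gives, for $k'\le k$,

$$\int\sup_{\mathrm{dist}(\theta,\theta_0)\le s_k}\ \prod_{i\le k'}p_\theta(x_i)\le\mathbb E\exp\Big(Cs_k\Big|\sum_{i\le k'}X_i\Big|\Big)\le C\tag{24}$$

Now fix $\vartheta\in\mathcal T$. Its $1/L$-neighbourhood is covered by $L^Ck^{(n+1)/2}$ balls of radius $s_k$. On $\mathcal R_k$, the Cauchy–Schwarz inequality gives

$$1\le\frac V{k^2(k-1)^2}\sum_{i\ne l}\frac1{\phi_\vartheta(x_i)\phi_\vartheta(x_l)}$$

Insert this in the integral, with the supremum restricted to that neighbourhood. In the term $(i,l)$, bound $p_\theta$ by $Cp_\vartheta$ at $x_i$ and $x_l$, and use $\int_Bp_\vartheta/\phi_\vartheta=A_\vartheta$. Apply (24) to the other $k-2$ variables. The result is at most $L^Ck^{(n+1)/2}Vk^{-2}A_\vartheta^2$. Sum over $\vartheta$ using (23).

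(iii) Here $s_k\le N^{-\nu}$, so $\Theta^*$ is covered by $CN^{-n\nu}s_k^{-n-1}$ balls of radius $s_k$. Apply (24) to each. □

*Proof of Proposition 5.1.* Since $K(b-1)\le eK(b)$, it suffices to prove (21) with $(b+1)M$ in place of $bM$, allowing $b\ge a_0L-1$. One may assume $M\le N$, and work on the events of Lemmas 3.2 and 5.2(i).

Write $\hat f_M=\sum_jw_jp_{\theta_j}$ and $z_j=Nw_j$. Expanding the product,

$$N^Ne^{-N}\prod_i\hat f_M(Y_i)=\sum_{(D_1,\dots,D_M)}\ \prod_{j=1}^M\Big[e^{-z_j}z_j^{|D_j|}\prod_{i\in D_j}p_{\theta_j}(Y_i)\Big]\tag{25}$$

The sum runs over all assignments of the indices to $M$ possibly empty blocks. Call an observation *remote* if $f_0(Y_i)\le1/V$.

*Bounding one block.* Define deterministic symmetric functions by $W_1=Z(\Lambda)^{-1}1_{f_0>1/V}$ and

$$W_k=k^ke^{-k}\,1_{\mathcal R_k}\times\begin{cases}\sup_{\Theta_N}\prod_i p_\theta(x_i)&2\le k<N^{1-\nu}\\[3pt] \sup_{\Theta^*}\prod_i p_\theta(x_i)+N^{-1}\sup_{\Theta_N}\prod_i p_\theta(x_i)&N^{1-\nu}\le k\le N\end{cases}$$

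The set $\{f_0>1/V\}$ has volume at most $V$. Also, $k^ke^{-k}/k!\le k^{-1/2}$, $n/2=a-1$ and $a\ge5/2$. Lemma 5.2 gives

$$\mathfrak m:=\sum_{k=1}^N\frac1{k!}\int W_k\le L^C\big(N^2+N^{a-\nu(a-2)}+N^{a-n\nu}+N^{a-1}\big)\le N^{a-\nu/3}\tag{26}$$

Suppose first that $M\le\sqrt N$. For a block of size $k\ge1$ which is not a remote singleton, the bracket in (25) is at most $W_k$ evaluated on that block. This is immediate for $k<N^{1-\nu}$, since $e^{-z}z^k\le k^ke^{-k}$. For larger $k$ there are two cases.

- If $z_j\le k/2$, then $e^{-z_j}z_j^k\le(\sqrt e/2)^kk^ke^{-k}\le N^{-1}k^ke^{-k}$.
- If $z_j>k/2$, then $w_j\ge N^{-\nu}/2$. Lemma 3.2 gives $\|\hat f_M-f_0\|_1\le N^{-1/5}$. Lemma 3.4 and (8) then place $y_j$ within $L^CN^{-2\nu}$ of a true centre, so $\theta_j\in\Theta^*$.

If $M>\sqrt N$, the same bound holds up to a factor $N$ for each block of size at least $N^{1-\nu}$. There are at most $N^\nu$ such blocks, so the total extra factor is at most $e^{M/2}$.

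*Summing over assignments.* Let $E$ be the set of remote singletons, and $\pi$ the partition formed by the other non-empty blocks. There are $q=M-|\pi|-|E|$ empty blocks.

Given $E$ and $\pi$, there are at most $M^{|\pi|}$ ways to attach the blocks of $\pi$ to components, and at most $M^q$ ways to choose the empty components. Each remaining component takes one point of $E$. By (22), the sum of their contributions over all such choices is at most $C_2^{|E|}$, for a constant $C_2$. Multiplying (25) by $e^{-bM}$ and using $Me^{-b}\le1$,

$$N^Ne^{-N-bM}\prod_i\hat f_M(Y_i)\le e^{M/2}\sum_{E,\pi}(C_2e^{-b})^{|E|}\prod_{D\in\pi}Me^{-b}W_{|D|}(Y_D)\tag{27}$$

Put $\psi=C_2e^{-b}/(Nf_0)$ and $W_0=C_2e^{-b}/(1+\psi)$. The sum in (27) is at most $\Pi_M(Y)\prod_i(1+\psi(Y_i))$, where

$$\Pi_M(x)=\sum_{E,\pi}\ \prod_{i\in E}W_0(x_i)\prod_{D\in\pi}Me^{-b}W_{|D|}(x_D)$$

Here $E$ runs over all subsets of $\{1,\dots,N\}$, and $\pi$ over all partitions of its complement. The function $\Pi_M$ is deterministic. The exponential formula for set partitions gives

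$$\frac1{N!}\int\Pi_M\le\exp\Big(\int W_0+Me^{-b}\mathfrak m\Big)$$

By (26), $e^{-b}\mathfrak m\le1/2$. Moreover, $\int W_0=N\,\mathbb E[\psi/(1+\psi)]\le N\,\mathbb E\log(1+\psi)$, with $\psi$ evaluated at $Y_1$.

By Markov's inequality, w.h.p. $\Pi_M(Y)/\prod_if_0(Y_i)\le N^2\int\Pi_M$ for all $M\le N$. With Stirling's formula, (27) becomes

$$\ell_M-(b+1)M\le\sum_i\log(1+\psi(Y_i))+N\,\mathbb E\log(1+\psi)+CL\tag{28}$$

*Conclusion.* By Lemma 3.1, for all $u>0$,

$$N\,\mathbb P(\psi>u)\le CK(b)\,u^{-(1-\tau)}(1+|\log u|)^\beta$$

As $0<\tau<1$, integration shows that $N\,\mathbb E\log(1+\psi)$ and $N\,\mathbb E\log^2(1+\psi)$ are at most $CK(b)$. By Chebyshev's inequality, the sum in (28) exceeds its mean by more than $K(b)+L$ with probability at most $C/L$. None of the constants depends on $b$, and (21) follows. □

### 5.2 The Bayesian information criterion

The results announced in the introduction can now be proved. Recall $\sigma_c$ and $\gamma$ from (3).

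**Proposition 5.3** (The second critical dispersion). *Assume (A1) and (A2).*

*(i) If $\sigma_*<\sigma_c$, then $\mathbb P(\bar M=M_0)\to1$.*

*(ii) If $\sigma_*\ge\sigma_c$, then $\bar M\to\infty$ in probability. If the search is restricted to $M\le M_{\max}$, for a fixed $M_{\max}\ge M_0$, then BIC selects $M_{\max}$ w.h.p.*

*(iii) If $\sigma_*>\sigma_c$, or if $\sigma_*=\sigma_c$ and $m\ge4$, there are constants $c,C>0$ such that w.h.p.*

$$c\,N^\gamma(\log N)^{(m-1)/2}\le\bar M\le C\,N^\gamma(\log N)^{(m-1)/2}$$

*Proof.* The condition $\sigma_*<\sigma_c$ is equivalent to $\kappa<a$. Also, $K(a'L)=N^{(1-\tau)(\kappa-a')}L^\beta$ and $\gamma=(1-\tau)(\kappa-a)$. By (14), $\bar M\ge M_0$ w.h.p. Since $\ell_{M_0}\ge0$,

$$\ell_{\bar M}-aL\bar M\ge-aLM_0\tag{29}$$

(i) Choose $a'$ with $\max(a_0,\kappa)<a'<a$. Proposition 5.1 with $b=a'L$, together with (29), gives $(a-a')L\bar M\le CL$. Thus $\bar M$ is bounded by a constant w.h.p. For each of the finitely many remaining $M>M_0$, Proposition 4.1 gives

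$$BIC(M)-BIC(M_0)=(M-M_0)(\kappa-a+o_P(1))L$$

which is negative w.h.p.

(ii) Here $\bar G_N-aL\to\infty$. When $\kappa=a$, this is due to the term $(1+\kappa)\beta\log L$ in $\bar G_N$. By (16), $BIC(M+1)>BIC(M)$ w.h.p. for every fixed $M\ge M_0$.

(iii) Let $K=K(aL)=N^\gamma L^\beta$. The hypothesis says that $K/L\to\infty$. Proposition 5.1 with $b=aL-1$, together with (29), gives

$$\bar M\le C(K+L)\tag{30}$$

which is the upper bound.

The number of indices with $G_i>aL+1$ is binomial with mean of order $K$. Apply (10) to these indices, with $g=f_0$. This gives $\ell_{\bar M}-aL\bar M\ge c_2K$ w.h.p., for some $c_2>0$. On the other hand, for fixed $u>0$, Proposition 5.1 with $b=aL+u$ gives

$$\ell_{\bar M}-aL\bar M\le u\bar M+C_1\big(e^{-(1-\tau)u}K+L\big)$$

Choose $u$ with $C_1e^{-(1-\tau)u}\le c_2/3$. Then $\bar M\ge c_2K/(3u)$ w.h.p. □

Since $\kappa\to\infty$ as $\sigma_*\to\sigma_m$, Proposition 4.1 shows that no fixed multiple of the BIC penalty is consistent for every Laplace mixture. Lemma 4.2 suggests the remedy, which is to charge each component also for the logarithm of the volume of a ball containing the data.

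**Proposition 5.4** (A consistent criterion). *Assume (A1) and (A2). Whatever the value of $\sigma_*<\sigma_m$, any maximiser over $M\ge1$ of*

$$BIC(M)-\frac M{\sigma_m}\max_{i\le N}d(Y_1,Y_i)\tag{31}$$

*equals $M_0$ w.h.p.*

*Proof.* Since $\max_id(Y_1,Y_i)/R\to1$ in probability, the total penalty per component is $(a+\kappa+o_P(1))L$. Orders below $M_0$ are excluded by (14). Apply Proposition 5.1 with $b=a'L$, where $\max(a,\kappa)<a'<a+\kappa$. As in Proposition 5.3(i), it bounds the selected order by a constant. Proposition 4.1 then excludes the remaining orders above $M_0$. □

## 6 Conclusions

Riemannian Laplace distributions exist up to the dispersion $\sigma_m$. Under (A1) and (A2), BIC recovers the order of their mixtures only when all true dispersions are below the smaller value $\sigma_c=\frac{n+2}{n+4}\sigma_m$. This threshold does not depend on the lower bound $\sigma_{\min}$. Above it, a correctly specified model is fitted with a polynomially growing number of components, and the exponent tends to 1 as $\sigma_*\to\sigma_m$. Criterion (31) removes the inconsistency and requires no knowledge of the true parameters.

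Two points are left open. The constants in (4) are not shown to be asymptotically equal. At $\sigma_*=\sigma_c$ with $m=2$ or $3$, it is proved only that $\bar M\to\infty$ and, by (30), that $\bar M=O_P(\log N)$. All results concern global maxima of the likelihood on a single copy of $\mathcal P_m$. They do not cover local maxima returned by the EM algorithm, or the product model used for textures in [1].
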